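# The Price of a Fixed Partition in Batch SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alfarra et al. [1] proposed partition samplings for distributed SGD, in which the data are split once into cells and every batch is drawn from one cell. Their guarantee depends on the smoothness of the worst cell, so it may show no benefit from batching. We ask whether a better partition, or better adaptive step and batch sizes, can remove this dependence. In the dimension-free setting the answer is governed by the number of data passes. For one pass, a random partition keeps the guarantee of unpartitioned SGD on all quadratics, up to constants. For problems that need polylogarithmically many passes, we construct quadratics on which the bound of [1] is tight up to a constant. This holds for every balanced partition and every adaptive policy, even if both are chosen with full knowledge of the problem. The loss against unpartitioned SGD can be of order $\sqrt n$, which is the largest possible.

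## 1 Introduction

Batching is the standard way to parallelize Stochastic Gradient Descent (SGD). Consider minimizing $f=\frac1n\sum_{i=1}^n f_i$ by
$$x^{k+1}=x^k-\frac{\gamma^k}{\tau^k}\sum_{i\in S^k}\nabla f_i(x^k),\tag{1}$$
where $S^k$ is a random batch of expected size $\tau^k$. When batches are drawn from the whole dataset, doubling their size roughly halves the iteration bound, up to a critical size. When the data are spread over machines, it is more convenient to draw each batch from one machine. Alfarra et al. [1] analyze such samplings, compute their optimal batch size, and adapt the batch and step sizes during training. They take the partition as given. We study how far their guarantee can be improved when the partition is optimized as well.

**Contributions.**
**A lower bound for every partition.** We construct one problem on which all balanced partitions are as slow as the worst case allowed by [1] (Theorem 3).
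**Arbitrary adaptive policies.** The bound allows step sizes of any length and sign, chosen from the full history and with knowledge of the minimizer. It limits the probability of success, so it is not caused by rare divergent runs.
**A free first pass.** We prove a dimension-free guarantee for a random partition that does not involve the smoothness of any cell (Theorem 4).
**The transition.** Together these results locate the change between the two regimes up to logarithmic factors (Corollary 5).

**Related work.** The analysis of [1] builds on expected smoothness [2]. Fixed batches were also studied in [3, 4], with rates that depend on the smoothness of the batches. Good partitions are known to exist in two cases. Matrix Chernoff bounds [5] provide them at the cost of a logarithm of the dimension, and [6] provides them for rank-one Hessians.

The closest lower bounds we know concern components that are prescribed in advance. For constant step sizes they appear in [7] and, for heterogeneous machines, in [8]. Bounds for general algorithms [9] have only a square-root dependence on the condition number. Varying step sizes require a separate argument, because long steps accelerate gradient descent on quadratics [10]. A related change after the first pass occurs for the test loss of nonsmooth multi-pass SGD [11].

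Our proofs borrow several ideas. Logarithmic potentials are a classical tool for polynomial iterations [12]. Reserving coordinates for every subset of the data is a standard obstruction to uniform convergence; see [13]. The upper bound uses a weighted form of the Hoeffding–Efron–Stein decomposition [14].

**SGD overview.** The data are split into cells $\mathcal C_1,\dots,\mathcal C_K$ of average size $m=n/K\ge1$. Each iteration draws a cell uniformly and then draws a batch from it, with $1\le\tau\le m$. We consider both samplings of [1].

**$\tau$-partition nice sampling.** The batch is a uniform $\tau$-subset of the cell. Here a partition is *balanced* if every cell has $m$ points.

**$\tau$-partition independent sampling.** Each point of the cell is kept independently with probability $\tau/m$. Here a partition is *balanced* if every cell has at most $2m$ points.

In both cases the gradient estimator in (1) is unbiased. A *policy* chooses $\gamma^k\in\mathbb R$ and $\tau^k$ before the $k$-th cell is drawn. It may use the whole problem, the partition, all past draws and private randomness. The adaptive algorithm of [1] is such a policy.

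**Assumption 1.** Each $f_i$ is quadratic with Hessian $0\preceq H_i\preceq I$, and $H=\frac1n\sum_iH_i$ satisfies $\mu I\preceq H\preceq LI$, where $0<\mu\le L\le1$.

Thus the component smoothness is normalized to one. Let $x^*$ be the minimizer, and put
$$\kappa=1/\mu,\qquad \Lambda=\min\{1,KL\},\qquad \bar h^*=\frac1n\sum_i\|\nabla f_i(x^*)\|^2 .$$
A problem is *interpolating* if $\bar h^*=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The formulas of [1] bound the expected smoothness by $\max_j\|\frac1m\sum_{i\in\mathcal C_j}H_i\|+1/\tau$. For a balanced partition the first term is at most $\min\{2,KL\}$. This gives the following baseline.

**Theorem 1 ([1, 2]).** *For an interpolating problem satisfying Assumption 1, a fixed $\tau$ and $\gamma=1/(2\mathcal L)$ give*
$$\mathbb E\|x^k-x^*\|^2\le\Big(1-\frac{\mu}{2\mathcal L}\Big)^k\|x^0-x^*\|^2 .$$
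*One may take $\mathcal L=L+1/\tau$ if $K=1$, and $\mathcal L=2\Lambda+1/\tau$ for every balanced partition.*

## 2 Deriving the Lower Bound

Our problem is a direct sum of small problems, called gadgets. Whatever the partition, some gadgets have all their data in a few cells. The stiffest of these start with a tiny error, but a long step amplifies it. We show that the amplification outweighs the progress made by that step.

Throughout this section we assume
$$16K\mu\le\Lambda\qquad\text{and}\qquad K\ge C\log^4\kappa,\tag{2}$$
with $C$ sufficiently large.

**Levels.** Let $a_0<\dots<a_R$ be the powers of two in $[n\mu,\Lambda m/2]$, with negative exponents allowed. Then
$$a_0<2n\mu,\qquad 2\le R\le\log_2\kappa,\qquad 2^{-R}\le 8K\mu/\Lambda .\tag{3}$$
Put $s_r=\max\{1,a_r\}$. Let $b_0=b_R=1$, and let $b_r=1/R$ otherwise. Let $\pi$ be the probability vector proportional to $b_r2^{-r}$. Then
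$$\tfrac12b_r2^{-r}\le\pi_r\le b_r2^{-r},\qquad \sum_rb_r\le3.\tag{4}$$

**Directions.** Kashin's theorem [15] gives an absolute constant $c_{\rm K}>0$ with the following property. For every $d$ there is an orthogonal $d\times d$ matrix $U$ such that $\|e\|_1+\|Ue\|_1\ge c_{\rm K}\sqrt d\,\|e\|$ for all $e$.

Take $d=\lceil2B^2R^2\rceil$, where $B$ is an absolute constant fixed in Appendix A, and put $g=2d$. By (2), $K\ge2g^2$. Let $u_1,\dots,u_g$ be the standard basis vectors together with the rows of $U$. With $\theta=c_{\rm K}^2/16\le1$, we have
$$\sum_lu_lu_l^\top=2I,\qquad \#\{l:\langle u_l,e\rangle^2\ge\theta/g\}\ge\theta g\quad\text{for every unit vector }e.\tag{5}$$
Indeed, the terms smaller than $c_{\rm K}/(4\sqrt d)$ contribute at most $c_{\rm K}\sqrt d/2$ to $\sum_l|\langle u_l,e\rangle|$. Cauchy–Schwarz applied to the remaining terms gives the count.

**Gadgets.** A gadget is a tuple $\omega=(r,y,A_1,\dots,A_g)$, where $y\in[1/2,1]$ and the $A_l\subseteq[n]$ are disjoint sets of size $s_r$. Its Hessians on $\mathbb R^d$ are
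$$H_i^\omega=\frac{y\,a_r}{s_r}\,u_lu_l^\top\quad\text{if }i\in A_l,\qquad H_i^\omega=0\quad\text{if }i\notin\textstyle\bigcup_lA_l.$$
These satisfy Assumption 1, since their average is $(2ya_r/n)I$ and $\mu\le2ya_r/n\le\Lambda/K\le L$.

Let $P$ be the following law on gadgets. Draw $r\sim\pi$, and then draw $y$ and the tuple of sets independently and uniformly.

**The problem.** Fix a horizon $T$. Let $P_T$ be $P$ with the law of $y$ replaced by the $(T+1)$-point Gauss–Legendre rule. This rule has positive weights and is exact up to degree $2T+1$. Taking direct sums over the finite support of $P_T$, define
$$H_i=\bigoplus_\omega H_i^\omega,\qquad f_i(x)=\tfrac12x^\top H_ix,\qquad x^0=\bigoplus_\omega\sqrt{P_T(\omega)}\,u_1 .$$
The problem is interpolating, with $x^*=0$ and $\|x^0\|=1$. It does not depend on the partition.

**The potential.** Fix a run of (1). For every gadget $\omega$, including those outside the support of $P_T$, let $e^k(\omega)$ be the result of applying the same steps and batches to $u_1$, with Hessians $H_i^\omega$. For this fixed run, $\|e^k(\omega)\|^2$ is a polynomial in $y$ of degree at most $2k$. Hence
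$$\|x^k\|^2=\mathbb E_P\|e^k(\omega)\|^2\qquad(k\le T).\tag{6}$$

Given a balanced partition, call a gadget *aligned* if $A_1,\dots,A_g$ lie inside $g$ different cells, one set in each. Define $Q$ like $P$, except that the tuple is uniform among aligned tuples. Put
$$\Phi_k=\mathbb E_Q\log\|e^k(\omega)\|^2 .$$
This is finite, because each of the polynomials equals one at $y=0$ and so is not identically zero. Also $\Phi_0=0$. The following lemma is the main step.

**Lemma 2.** *For either sampling, every balanced partition and every policy:*

*(i) $\log\|x^k\|^2\ge\Phi_k-\log2-6n\mu g\log n$ for all $k\le T$.*

*(ii) $\mathbb E\big[e^{-(\Phi_{k+1}-\Phi_k)}\mid\text{past},\gamma^k,\tau^k\big]\le1+C\mu/\Lambda$.*

Part (i) accounts once for the rarity of aligned gadgets. Part (ii) says that no step size lowers the potential much faster than the short step $\gamma\approx1/\Lambda$.

**Theorem 3.** *Assume (2). For every $T$ there is an interpolating problem satisfying Assumption 1, with a starting point $x^0$, such that the following holds. For either sampling, every balanced partition, every policy and every $\epsilon>0$,*
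$$\mathbb P\Big(\min_{k\le T}\|x^k-x^*\|^2\le\epsilon\|x^0-x^*\|^2\Big)\le2\epsilon\,\exp\Big(\frac{C\mu T}{\Lambda}+Cn\mu\log^2\kappa\,\log n\Big).$$

The first term in the exponent is the rate of Theorem 1 for large batches. Up to logarithms, the second is the progress of one pass of unpartitioned SGD. We show next that a term of this kind is necessary.

## 3 Proposed Partition

We assign the data to cells at random, without looking at them.

> **Algorithm 1: SGD on a random partition**
>
> **Input:** number of cells $K$, batch size $\tau$, step size $\gamma$, starting point $x^0$.
>
> Assign each point independently to a uniformly random cell.
>
> **For** $k=0,\dots,T-1$: select a cell $j_k$, keep each of its points with probability $\tau/m$, and take the step (1).

The iterates depend on the partition, and both cells and points are revisited. The batches therefore cannot be treated as fresh. The next theorem shows that this dependence only limits the effective batch size. It allows noise at the optimum and any visiting order.

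**Theorem 4.** *Let Assumption 1 hold. Fix $j_0,\dots,j_{T-1}$ independently of the assignment, with no cell occurring more than $t$ times. Put $\tau'=\min\{\tau,m/t\}$ and let $0<\gamma\le\min\{\frac1{32L},\frac{\tau'}{200}\}$. With $\nu=1-\gamma\mu/2$, Algorithm 1 satisfies*
$$\mathbb E\|x^T-x^*\|^2\le\nu^T\|x^0-x^*\|^2+(1-\nu^T)\,\frac{416\,\gamma\bar h^*}{\mu\tau'} .$$
*The expectation includes the random assignment.*

One pass over the data corresponds to $t=m/\tau$. In that case $\tau'=\tau$, and we recover the unpartitioned guarantee $\mathcal L=O(L+1/\tau)$ with gradient noise $O(\bar h^*/\tau)$. The same guarantee holds for all $T$ if the assignment is redrawn whenever a cell has been visited $\lfloor m/\tau\rfloor$ times. This follows by applying the theorem to each stage.

**The transition.** Consider independent sampling with batch sizes at most $\tau$. Let $T^*$ be the least $T$ with the following property. For every interpolating problem satisfying Assumption 1 and every $x^0$, some balanced partition and some policy achieve $\|x^T-x^*\|^2\le\epsilon\|x^0-x^*\|^2$ with probability at least $1/2$. Put
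$$\mathcal E=\frac\kappa n\log\frac1\epsilon .$$
Up to a constant, this is the number of passes that Theorem 1 prescribes for unpartitioned SGD with $\tau\le1/L$.

**Corollary 5.** *Assume (2), $\epsilon\le1/16$ and $1/\Lambda\le\tau\le m/(6\log K)$.*

*(i) If $\mathcal E\le c$, then $T^*=O\big(\kappa\,(L+1/\tau)\log\frac1\epsilon\big)$.*

*(ii) If $\mathcal E\ge C\log^2\kappa\log n$, then $T^*=\Theta\big(\kappa\min\{1,KL\}\log\frac1\epsilon\big)$.*

## 4 Example and Scope

Take $\epsilon=1/16$ and $K=\tau=1/L=\lfloor\sqrt{n/(6\log n)}\rfloor$, with $n$ large. For $\kappa=cn$, a good partition needs $O(\kappa/\tau)$ iterations, which is a full linear speedup. For $\kappa=Cn\log^3n$, the best partition needs $\Theta(\kappa)$ iterations, as many as Theorem 1 prescribes for batch size one. At batch size $\tau$, the cost thus rises from $O(1)$ passes to $\Theta(\sqrt n\log^{2.5}n)$ passes. Unpartitioned SGD solves the second problem in $O(\log^3n)$ passes.

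With $K=\tau=1/L=\sqrt n$, Theorem 3 gives a loss of order $\sqrt n$ against the unpartitioned guarantee. No larger loss is possible, because the two values of $\mathcal L$ in Theorem 1 have ratio at most $3\min\{K,\tau\}\le3\sqrt n$.

Our hard problem has Hessians of high rank and exponentially large dimension. Both features are needed for the full loss on quadratics. In dimension $D$, a random partition has cell smoothness $O(L+\log(DK)/m)$ [5]. For rank-one Hessians, some partition has cell smoothness $O(L+1/m)$ [6]. Theorem 3 therefore limits dimension-free guarantees such as those of [1], and it does not predict a slowdown for linear models.

We assume throughout that cells are drawn uniformly in the lower bound. It does not cover momentum, or step sizes chosen after the batch is seen. We prove Theorem 4 only for quadratics.

## Appendix A. Proof of Lemma 2

**Part (i).** Let $p_r$ be the fraction of level-$r$ tuples that are aligned.

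Suppose $s_r=1$. Two distinct random points share a cell with probability at most $2/K$. Hence $p_r\ge1-g^2/K\ge1/2$.

Suppose $s_r>1$, so that $s_r=a_r\le m/2$. The cells with fewer than $m/2$ points hold fewer than $n/2$ points in total. So at least $K/4\ge g$ cells have at least $m/2$ points, and an aligned tuple exists. There are at most $n^{gs_r}$ tuples, so $p_r\ge n^{-ga_r}$.

In particular $Q$ is well defined. By (6) and Jensen's inequality,
$$\log\|x^k\|^2\ge\log\mathbb E_Q\big[p_r\|e^k\|^2\big]\ge\Phi_k-\log2-g\log n\sum_r\pi_ra_r .$$
By (3) and (4), $\sum_r\pi_ra_r\le3a_0\le6n\mu$. This proves (i).

**Part (ii).** Condition on the past and on $\gamma=\gamma^k$ and $\tau=\tau^k$. The case $\gamma=0$ is trivial, so assume $\gamma\ne0$.

*One step on one gadget.* For an aligned gadget put $w_l=\langle u_l,e^k\rangle^2/\|e^k\|^2$. This is defined for all but finitely many $y$. If the drawn cell contains $A_l$, put
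$$w=w_l,\qquad X=|S^k\cap A_l|,\qquad z=\frac{\gamma\,y\,a_rX}{\tau s_r}.$$
Then $e^{k+1}=(I-zu_lu_l^\top)e^k$. If the drawn cell contains none of the sets, put $w=z=0$. In both cases
$$\|e^{k+1}\|^2/\|e^k\|^2=1-w+w(1-z)^2 .$$

Let $\phi(z)=\max\{0,-\log((1-z)^2)\}$. By concavity, the logarithm of this ratio is at least $-w\phi(z)$. If $|z|\ge4$, it is also at least $\log(1+wz^2/2)\ge\frac14\min\{1,wz^2\}$. Therefore $\Phi_{k+1}-\Phi_k\ge Y^+-Y^-$, where
$$Y^-=\mathbb E_Q[w\phi(z)],\qquad Y^+=\tfrac14\,\mathbb E_Q\big[\mathbf 1_{|z|\ge4}\min\{1,wz^2\}\big].$$

For every real $\zeta$ and for $y$ uniform on $[1/2,1]$,
$$\mathbb E_y\,\phi(y\zeta)\le\min\{16,\,32|\zeta|\}.\tag{7}$$
For $\zeta\le0$ the left side vanishes. For $0<\zeta\le1/2$, use $\phi(z)\le4z$. For $\zeta>1/2$, the left side is at most $\frac2\zeta\int_0^2\phi=8/\zeta$.

Since $w\le1$ and $X$ does not depend on $y$, (7) gives $Y^-\le16$ for every outcome. Also $Y^+\le1$. With $C_1=e^{16}$, it follows that
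$$e^{-(\Phi_{k+1}-\Phi_k)}\le e^{-Y^+}+e^{Y^-}-1\le1+\tfrac12\big(C_1Y^--Y^+\big).\tag{8}$$

*Notation.* Given that the cell of $A_l$ is drawn, $X$ is binomial or hypergeometric. Its law depends on the gadget only through $r$. It satisfies $\mathbb EX=\tau s_r/m$ and $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. Put
$$\eta_r=\min\Big\{1,\frac{\tau s_r}m\Big\},\qquad z_r=\frac{|\gamma|a_r}{m\eta_r},\qquad\Gamma=\frac{|\gamma|a_0}{n}.$$
Then
$$\eta_r\le\eta_{r+1}\le2\eta_r,\qquad z_{r+1}\le2z_r,\qquad\frac{\eta_r}K=\frac{2^r\Gamma}{z_r}.\tag{9}$$

*The negative part.* Each cell is drawn with probability $1/K$, and $\sum_lw_l=2$ for every gadget. Hence
$$\mathbb EY^-=\frac2K\sum_r\pi_r\,\mathbb E_X\mathbb E_y\,\phi\Big(\frac{\gamma ya_rX}{\tau s_r}\Big).$$
By (4), the second bound in (7) gives $\mathbb EY^-\le192\,\Gamma$. The first bound in (7), together with $\mathbb P(X\ge1)\le\eta_r\le2^r\eta_0$, gives $\mathbb EY^-\le96\eta_0/K=96\,\Gamma/z_0$. Thus
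$$\mathbb EY^-\le192\,\Gamma\min\{1,1/z_0\}.\tag{10}$$

*The positive part.* Fix a level with $z_r\ge16$ and an aligned gadget of that level. By (5), with probability at least $\theta g/K$ the drawn cell contains a set $A_l$ with $w_l\ge\theta/g$.

Given this event, the Paley–Zygmund inequality gives $X>\frac12\mathbb EX$ with probability at least $\eta_r/8$. In that case $X$ is a positive integer, so $X\ge\frac12\max\{1,\mathbb EX\}$. This gives $|z|\ge z_r/4\ge4$. Using (4) and (9), and writing $c_1=\theta^2/1024$, we get
$$\mathbb EY^+\ge\frac{\pi_r}4\cdot\frac{\theta g}K\cdot\frac{\eta_r}8\cdot\frac\theta{16}\min\Big\{1,\frac{z_r^2}g\Big\}\ge c_1b_r\,\Gamma\min\Big\{z_r,\frac g{z_r}\Big\}.\tag{11}$$

*Comparing the two parts.* Fix $B=192\,C_1/c_1$, which is at least $16$. Recall that $\sqrt g\ge2BR$. At least one of the following cases holds.

1. $z_0\ge\sqrt g$. Then (11) with $r=0$ gives $\mathbb EY^+\ge c_1B\,\Gamma/z_0$.
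2. $z_0<\sqrt g\le z_R$. By (9), some $z_r$ lies in $[\sqrt g,2\sqrt g]$. Then (11) gives $\mathbb EY^+\ge c_1\Gamma\sqrt g/(2R)\ge c_1B\,\Gamma$.
3. $B\le z_R<\sqrt g$. Then (11) with $r=R$ gives $\mathbb EY^+\ge c_1B\,\Gamma$.
4. $z_R<B$. Then (9) and (3) give $\Gamma=2^{-R}z_R\eta_R/K\le8B\mu/\Lambda$.

In the first three cases, (10) gives $\mathbb EY^+\ge C_1\mathbb EY^-$, so the expectation of (8) is at most one. In the fourth case it is at most $1+96\,C_1\Gamma\le1+C\mu/\Lambda$. ∎

## Appendix B. Proof of Theorem 3

Use the problem of Section 2. By Lemma 2(ii), $Z_k=\exp(-\Phi_k-C\mu k/\Lambda)$ is a nonnegative supermartingale with $Z_0=1$.

Suppose $\|x^k\|^2\le\epsilon$ for some $k\le T$. Then Lemma 2(i) gives
$$Z_k\ge\frac1{2\epsilon}\exp\Big(-6n\mu g\log n-\frac{C\mu T}\Lambda\Big).$$
The maximal inequality for nonnegative supermartingales bounds the probability of this event by the reciprocal of the right side. Finally, $g=O(\log^2\kappa)$ by (3). ∎

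## Appendix C. Proof of Theorem 4

Let $\xi_i\in[K]$ be the cell of point $i$. At each iteration, draw coins $\chi_i\sim\text{Bernoulli}(p)$ for all $i$, where $p=\tau/m$, and keep the points with $\xi_i=j_k$ and $\chi_i=1$. Write $\zeta_i=\nabla f_i(x^*)$, so that $\sum_i\zeta_i=0$.

Given the coins, $e^k=x^k-x^*$ is a function of $\xi$. We view it as an element of $V^{\otimes n}\otimes\mathbb R^D$, where $V=\mathbb R^K$ and $D$ is the dimension of the problem. We measure it in a norm that penalizes dependence on $\xi$, and we lower the penalty slightly at each step.

**Weighted norms.** For $u\in V$, let $\bar u$ and $\operatorname{Var}(u)$ be its mean and variance under the uniform law on $[K]$. For $\rho\in[1,2]^K$ define
$$\|u\|_\rho^2=\bar u^2+\frac1K\sum_l\rho_l(u_l-\bar u)^2 ,$$
and give the tensor product the induced inner product. For $\rho=(1,\dots,1)$ we have $\|e\|_\rho^2=\mathbb E_\xi\|e(\xi)\|^2$. A constant function has its Euclidean norm for every $\rho$.

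Fix $\rho$ and a step that visits cell $j$. Until the last paragraph, inner products, adjoints and operator inequalities refer to $\rho$, and $\mathbb E$ averages over the coins of this step.

**One factor.** Let $\mathbf 1\in V$ be the constant function, so that $\|\mathbf 1\|=1$ and $\langle\mathbf 1,u\rangle=\bar u$. Let $\alpha$ be $K$ times the indicator of $j$, and define $\beta$ by $\langle\beta,u\rangle=u_j$. Pointwise multiplication by $\alpha$ is the operator $\alpha\beta^*$.

We have $\|\alpha\|^2\le2K$ and $\|\beta\|^2\le K$. The vectors $\alpha'=\alpha-\mathbf 1$ and $\beta'=\beta-\mathbf 1$ are orthogonal to $\mathbf 1$. Put
$$N=\alpha'\alpha'^*+\beta'\beta'^*+I-\mathbf 1\mathbf 1^*,\qquad\text{so that}\quad0\preceq N\preceq4KI.$$
The scalar inequalities $(s+a)^2\le2s^2+2a^2$ and $(s+a)(s+b)\ge\frac12(s^2-a^2-b^2)$ give
$$\alpha\alpha^*\preceq2(I+N),\qquad\beta\beta^*\preceq2(I+N),\qquad\alpha\beta^*+\beta\alpha^*\succeq I-N.\tag{12}$$
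Moreover,
$$\langle\beta',u\rangle=u_j-\bar u,\qquad\langle\alpha',u\rangle=\rho_j(u_j-\bar u)-\frac1K\sum_l\rho_l(u_l-\bar u).$$
Since $\rho_l\le2$, these identities give
$$\langle u,Nu\rangle\le10\big[(u_j-\bar u)^2+\operatorname{Var}(u)\big].\tag{13}$$

**All factors.** A subscript $i$ on an operator on $V$ means that it acts on the $i$-th factor. Let $M=\frac1n\sum_iN_i$. It commutes with every $N_i$ and every $H_i$. The step is $e^+=e-\gamma(\hat Ge+\hat\zeta)$, where
$$\hat G=\frac1n\sum_i\frac{\chi_i}p(\alpha\beta^*)_iH_i,\qquad\hat\zeta=\frac1n\sum_i\frac{\chi_i}p\,\alpha(\xi_i)\zeta_i .$$
Put $G=\mathbb E\hat G$. By (12) and $0\preceq H_i\preceq I$,
$$2\langle e,Ge\rangle\ge\langle e,(H-M)e\rangle,\tag{14}$$
and both $(\alpha\alpha^*)_iH_i$ and $(\beta\beta^*)_iH_i$ are at most $2(H_i+N_i)$.

To bound $\|Ge\|$, let $W_i=L+4/m+M-N_i/n$. This operator acts only on the factors of $V^{\otimes n}$ other than the $i$-th. It satisfies $L+M\preceq W_i\preceq L+4/m+M$. For any $e'$, Cauchy–Schwarz gives
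$$\begin{aligned}\langle e',Ge\rangle^2&\le\Big(\frac1n\sum_i\langle e',(\alpha\alpha^*)_iH_iW_i^{-1}e'\rangle\Big)\Big(\frac1n\sum_i\langle e,(\beta\beta^*)_iH_iW_ie\rangle\Big)\\&\le4\,\langle e',(H+M)(L+M)^{-1}e'\rangle\;\langle e,(H+M)(L+4/m+M)e\rangle .\end{aligned}$$
In the second line we first used the bound $2(H_i+N_i)$. We then used that $H_i+N_i$, $W_i$ and $M$ commute with one another. Since $H\preceq LI$, the first inner product is at most $\|e'\|^2$. Hence
$$\|Ge\|^2\le4\langle e,(H+M)(L+4/m+M)e\rangle .$$
The coins are independent, so
$$\mathbb E\|(\hat G-G)e\|^2\le\frac{\|\alpha\|^2}{pn^2}\sum_i\langle e,(\beta\beta^*)_iH_ie\rangle\le\frac4\tau\langle e,(H+M)e\rangle .$$
Since $\tau\le m$, adding the last two bounds gives
$$\mathbb E\|\hat Ge\|^2\le4\langle e,(H+M)(L+5/\tau+M)e\rangle.\tag{15}$$

**The noise at the optimum.** Because $\sum_i\zeta_i=0$, we have $\mathbb E\hat\zeta=\frac1n\sum_i\alpha'(\xi_i)\zeta_i$. The terms of this sum are orthogonal. Using also $\alpha'\alpha'^*\preceq N$ and Cauchy–Schwarz, we obtain
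$$\mathbb E\|\hat\zeta\|^2\le\frac{2\bar h^*}m+\frac{2\bar h^*}\tau\le\frac{4\bar h^*}\tau,\qquad\langle e,\mathbb E\hat\zeta\rangle^2\le\bar h^*\langle e,Me\rangle.\tag{16}$$

**One step.** Put $\lambda=\tau'/200$, so that $\gamma\le\lambda$. By (16),
$$2\gamma|\langle e,\mathbb E\hat\zeta\rangle|\le\lambda\langle e,Me\rangle+\gamma^2\bar h^*/\lambda .$$
Expand $\|e^+\|^2$, use $\|\hat Ge+\hat\zeta\|^2\le2\|\hat Ge\|^2+2\|\hat\zeta\|^2$, and apply (14)–(16). This gives
$$\mathbb E\|e^+\|^2\le\langle e,Fe\rangle+208\,\gamma^2\bar h^*/\tau',$$
where
$$F=I-\gamma H+(\gamma+\lambda)M+8\gamma^2(H+M)(L+5/\tau+M).$$
The step size satisfies $8\gamma L\le1/4$ and $8\gamma(L+5/\tau)\le1/2$. Also $\nu\ge63/64$. Therefore
$$F\preceq\nu I+3\lambda M+8\lambda^2M^2\preceq\nu\,e^{5\lambda M}=\nu\,\big(e^{5\lambda N/n}\big)^{\otimes n}\otimes I.$$

Since $5\lambda\|N\|/n\le1$, we have $e^{5\lambda N/n}\preceq I+10\lambda N/n$. By (13),
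$$\langle u,e^{5\lambda N/n}u\rangle_\rho\le\|u\|^2_{\rho'},\qquad\text{where}\quad\rho'_l=\rho_l+\frac{100\lambda}n\big(1+K\,\mathbf 1_{l=j}\big).$$
Tensor powers preserve the order of positive semidefinite forms. Hence
$$\mathbb E\|e^+\|_\rho^2\le\nu\|e\|^2_{\rho'}+208\,\gamma^2\bar h^*/\tau'.\tag{17}$$

**Unrolling.** Set $\rho^T=(1,\dots,1)$. Going backward in time, let $\rho^k=(\rho^{k+1})'$ with $j=j_k$. Since $T\le Kt$, each entry grows in total by at most
$$\frac{100\lambda}n(T+Kt)\le\frac{200\lambda t}m\le1 .$$
So every $\rho^k$ lies in $[1,2]^K$, and (17) applies at every step. At time $T$ the squared norm is the mean squared error over the assignment. At time $0$ it is $\|x^0-x^*\|^2$. Summing the geometric series finishes the proof. ∎

## Appendix D. Proof of Corollary 5

**Part (i).** Run Algorithm 1 with uniformly drawn cells and
$$\gamma=\min\Big\{\frac1{32L},\frac\tau{400}\Big\},\qquad T=\Big\lceil\frac{2}{\gamma\mu}\log\frac8\epsilon\Big\rceil .$$
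Then $T$ has the claimed order, and $\gamma T\le5n\mathcal E$.

Put $t=2T/K+6\log K$. By Chernoff's inequality and a union bound, some cell is visited more than $t$ times with probability at most $1/K$. Likewise, since $m\ge6\log K$, the partition is unbalanced with probability at most $Ke^{-m/3}\le1/K$.

If $\mathcal E\le1/4000$, then
$$200\gamma t\le2000\,\mathcal Em+3\tau\log K\le m .$$
So Theorem 4 applies to every visiting sequence with at most $t$ visits per cell. For each such sequence, Markov's inequality bounds the probability of missing the target by $1/8$.

The partition is therefore balanced and the run succeeds with probability at least $7/8-2/K\ge1/2$. By averaging, some fixed balanced partition has success probability at least $1/2$.

**Part (ii).** The upper bound follows from Theorem 1 and Markov's inequality, since $2\Lambda+1/\tau\le3\Lambda$.

For the lower bound, apply Theorem 3 with $T=T^*$. Success with probability at least $1/2$ forces
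$$\frac12\log\frac1\epsilon\le\log\frac1{4\epsilon}\le\frac{C\mu T^*}\Lambda+Cn\mu\log^2\kappa\,\log n .$$
If the constant in the hypothesis on $\mathcal E$ is large enough, the last term is at most $\frac14\log\frac1\epsilon$. Hence $T^*\ge c\,\kappa\Lambda\log\frac1\epsilon$. ∎
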